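# Exact confidence limits from nested sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a nested sampling estimate of a marginal likelihood is often assessed by resimulating the unknown prior masses. We ask whether quantiles of these simulations are confidence limits when the number $N$ of live points is finite. Assuming exact constrained simulation, we prove that upper quantiles are, for every $N$ and every likelihood, once the unexplored remainder is bounded. Lower quantiles can have coverage arbitrarily close to zero. We obtain an exact lower limit by attaching to the run a polynomial whose roots are real and can stand in for independent unbiased observations. The resulting interval is valid under any stopping rule, and its length is asymptotically that given by the central limit theorem. In a Gaussian example, this length is attained as soon as $N$ is large compared with the dimension.

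## 1. Introduction

Nested sampling (Skilling, 2006) computes the evidence
$$
Z=\int L(\theta)\pi(\theta)\,\mathrm d\theta
$$
of a model with prior $\pi$ and likelihood $L$, and is in wide use in the physical sciences (Ashton et al., 2022). A run produces increasing likelihood values. The prior masses that they enclose are unknown, but have a known joint distribution. One may replace these masses by fixed numbers, which is the deterministic scheme, or simulate them afresh, which is the random scheme. The spread of the random scheme is routinely reported as the error of the computation.

This paper asks what such error bars guarantee. Chopin & Robert (2010) prove a central limit theorem for the deterministic scheme and leave the random scheme aside. Keeton (2011) computes the first two moments of the random scheme, and Fowlie et al. (2022) argue by a first-order expansion that its spread matches that of repeated runs. Walter (2017) gives an unbiased estimator and its variance. Exact intervals are known when $L$ is an indicator function, because the run then reduces to one Poisson count (Guyader et al., 2011; Huber & Schott, 2011). We know of no finite-sample coverage result for the random scheme with a general likelihood.

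Our main result is an exact two-sided confidence interval for $Z$ from a single run. Exact means, as for the Clopper–Pearson interval, that the coverage is never below the nominal level. The upper limit is a quantile of the random scheme itself. We deduce its validity from a convexity argument and the recent proof by Vlassis & Thomas (2026) of a conjecture of Gaffke (2005).

The lower quantiles fail, so the lower limit needs a different idea. We show that repeated differentiation of a polynomial compresses a run into $N$ nonnegative numbers whose symmetric multilinear moments are those of an independent sample with mean $Z$. These numbers are dependent, and tests for independent data do not apply to them automatically. We prove that a test of Zhu & Duchi (2026) nevertheless carries over.

Finally, we show that exactness costs nothing to first order, even when the model changes with $N$, and we compare the interval with what existing methods for independent data can provide.

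## 2. The random scheme: A description

### 2.1. Principle

The algorithm keeps $N$ live points, initially independent draws from $\pi$. At iteration $i$ it records their smallest likelihood $\varphi_i$, and replaces the corresponding point by an independent draw from $\pi$ conditioned on a larger likelihood. Throughout, these draws are exact, ties are broken by auxiliary uniform labels, and $0<Z<\infty$.

Let $\varphi$ be the nonincreasing function that maps a uniform variable on $(0,1)$ to the prior distribution of $L(\theta)$. Then $Z=\int_0^1\varphi(x)\,\mathrm dx$ and $\varphi_i=\varphi(x_i^\star)$, where $x_0^\star=1$ and the ratios $x_i^\star/x_{i-1}^\star$ are independent $\mathrm{beta}(N,1)$ variables.

A stream is a sequence $x_0=1$, $x_i=t_1\cdots t_i$, where the $t_i$ are $\mathrm{beta}(N,1)$ variables, independent of each other and of the run. After $j$ iterations it gives the value
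$$
\widetilde Z_j=\sum_{i=1}^j(x_{i-1}-x_i)\varphi_i. \tag{1}
$$
Quantiles of such quantities are taken over the stream, conditionally on the run.

### 2.2. Poisson representation

The points $y_i=-\log x_i^\star$ form a Poisson process $\omega$ of rate $N$ on $(0,\infty)$. Let $\nu(y)$ be the number of them strictly below $y$. Put $\psi(y)=\varphi(e^{-y})$, taken right-continuous and equal to zero for $y<0$, so that $\varphi_i=\psi(y_i)$ almost surely. Then
$$
\mu(\mathrm dy)=Z^{-1}e^{-y}\,\mathrm d\psi(y)
$$
is a probability measure on $[0,\infty)$. Define
$$
W(y)=\mu\{(y,\infty)\},\qquad h=\int_0^\infty W(y)\,\mathrm dy=\int y\,\mu(\mathrm dy),\qquad v=\int_0^\infty W(y)^2\,\mathrm dy .
$$
The posterior mean of the depth $-\log x$ is $h+1$. Since $v=\iint (y\wedge y')\,\mu(\mathrm dy)\mu(\mathrm dy')$, the quantity $Z^2v$ is the asymptotic variance $V$ of Chopin & Robert (2010), with their truncation point set to zero.

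## 3. An exact upper limit for the evidence

Suppose that a bound $L\le L_{\max}<\infty$ is known. Some such information is needed for an upper limit after finitely many iterations. Indeed, raising $\varphi$ near zero can make $Z$ arbitrarily large while hardly changing the distribution of $\varphi_1,\dots,\varphi_j$; compare Bahadur & Savage (1956).

Fix $\alpha\in(0,1)$, and let $Z_j^+$ be the $1-\alpha$ quantile of $\widetilde Z_j+x_jL_{\max}$.

**Theorem 1.** *For every $N\ge1$, the sequence $Z_j^+$ is nonincreasing and*
$$
\mathrm{pr}(Z\le Z_j^+\text{ for all }j)\ge1-\alpha .
$$
*The infimum of this probability over models is $1-\alpha$. If $Z_j^+$ is replaced by the $k$th largest value of $\widetilde Z_j+x_jL_{\max}$ among $K$ independent streams, the probability is at least $1-k/(K+1)$. Both bounds also hold for limits computed from $\widetilde Z_\infty$, without any bound on $L$.*

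For example, the largest of 19 streams is a 95% upper limit. The proof is in Appendix 1. It starts from the identity
$$
\frac{\widetilde Z_\infty}{Z}=\int\exp\Big(y-\frac1N\sum_{i\le\nu(y)}\epsilon_i\Big)\,\mu(\mathrm dy), \tag{2}
$$
where the $\epsilon_i=-N\log t_i$ are standard exponential variables. To obtain (2), substitute $\varphi_i=\int 1(y\le y_i)\,\mathrm d\psi(y)$ in (1) and sum over $i$, which gives $\widetilde Z_\infty=\int x_{\nu(y)}\,\mathrm d\psi(y)$.

By Jensen's inequality, the logarithm of (2) is at least the average of the exponent. The nonlinearity therefore moves every quantile upwards. This protects an upper limit, but it can invalidate a lower limit, as the next result shows.

**Proposition 1.** *Let $\pi$ be uniform on $(0,1)$, let $L(\theta)=1/(\theta+\delta)$, and let $j\ge N\log(1/\delta)$. For fixed $N$ and $\alpha$, the $\alpha$ quantile of $\widetilde Z_j$ exceeds $Z$ with probability tending to one as $\delta\to0$. This remains true if $\varphi_i$ is replaced by $\varphi_{i-1}$ in (1), with $\varphi_0=0$.*

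Appendix 2 contains the proof.

## 4. An exact lower limit for the evidence

### 4.1. The polynomial of a run

For a monic polynomial $P(\ell)$ of degree $n\ge1$, put
$$
\partial P=P'/n,\qquad D_aP=(\ell-a)\,\partial P .
$$
Thus $D_a$ replaces the $n$ roots of $P$ by its $n-1$ critical points and the number $a$. Reading the run backwards, define
$$
P_{n,j}=D_{\varphi_1}D_{\varphi_2}\cdots D_{\varphi_j}(\ell-\varphi_j)^n. \tag{3}
$$
If $P=\sum_k\binom nk(-1)^ku_k\ell^{n-k}$, then $D_a$ replaces $u_k$ by $(1-k/n)u_k+(k/n)au_{k-1}$. The coefficients of (3) therefore take $O(nj)$ arithmetic operations and no further likelihood evaluations.

**Lemma 1.** *The roots of $P_{n,j}$ are real and lie in $[\varphi_1,\varphi_j]$, and each ordered root is nondecreasing in $j$. For $n=N$, their limits $r_1,\dots,r_N$ are almost surely finite and*
$$
E\Big\{\prod_{k=1}^N(\ell-r_k)\Big\}=(\ell-Z)^N\qquad(\ell\in\mathbb R).
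$$

The lemma is proved in Appendix 3. The average $\bar r$ of the roots is the unbiased estimator of Walter (2017), and the other coefficients give nonnegative unbiased estimators of $Z^2,\dots,Z^N$. In particular, for $N\ge2$, the usual formula $\sum_k(r_k-\bar r)^2/\{N(N-1)\}$ is exactly unbiased for the variance of $\bar r$. The proof represents (3) as an average of polynomials with real roots, a device familiar from Marcus et al. (2015).

### 4.2. From the roots to a confidence limit

Let $Q$ be monic of degree $N-1$, with roots $r_1\ge\dots\ge r_{N-1}\ge0$. For $0<z<r_1$, define
$$
p(Q,z)=\int_{-z/(r_1-z)}^0\prod_k\Big(1-\tau+\frac{\tau r_k}z\Big)\mathrm d\tau\Bigg/\int_{-z/(r_1-z)}^1\prod_k\Big(1-\tau+\frac{\tau r_k}z\Big)\mathrm d\tau, \tag{4}
$$
and set $p(Q,z)=1$ for $z\ge r_1$. This is the generalised binomial statistic of Zhu & Duchi (2026), evaluated at the $r_k/z$ with the largest one counted twice.

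Raising any $r_k/z$ lowers the integral over negative $\tau$ and raises the integral over positive $\tau$. Hence $p$ is nonincreasing in each root and nondecreasing in $z$. If all the roots equal $r>z$, then $p=(z/r)^N$.

Our lower limit is
$$
Z_j^-=\sup\{z>0:p(P_{N-1,j},z)\le\alpha\},
$$
with $\sup\emptyset=0$. The polynomial has degree $N-1$, although the run has $N$ live points.

**Theorem 2.** *For every $N\ge2$ and every likelihood, bounded or not, the sequence $Z_j^-$ is nondecreasing and*
$$
\mathrm{pr}(Z_j^-\le Z\text{ for all }j)\ge1-\alpha .
$$
*The infimum of this probability over models is $1-\alpha$.*

Zhu & Duchi (2026) assume a bound on the conditional mean of each observation given the others. No such bound is available for the roots: when $L$ is an indicator function, they are all functions of one Poisson count. The proof in Appendix 4 keeps their device of integrating over negative $\tau$ on the rejection region and over positive $\tau$ to control the remainder. It replaces their leave-one-out condition by an identity for inserting one point into the run, combined with an ordering of the roots before and after the insertion.

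By Theorems 1 and 2, with probability at least $1-2\alpha$, all the intervals $[Z_j^-,Z_j^+]$ contain $Z$. The algorithm may therefore be stopped by any rule, including one based on the interval itself.

## 5. Properties of the interval

### 5.1. Asymptotic length

Consider any sequence of problems, in which $\pi$, $L$, $L_{\max}$ and $N$ may all vary, with $v>0$. Put
$$
\sigma=(v/N)^{1/2},\qquad \rho=\frac{1+h}{(Nv)^{1/2}},\qquad z_\alpha=\Phi^{-1}(1-\alpha),
$$
where $\Phi$ is the standard normal distribution function.

**Theorem 3.** *Suppose that $\rho\to0$ and $\log(L_{\max}/Z)\le N$. Let the number of iterations, which may depend on the run, satisfy $j\ge(N+1)\log(NL_{\max}/Z)$. Then there are variables $G$, converging in distribution to $\mathcal N(0,1)$, such that*
$$
\log(Z_j^-/Z)=\sigma\{G-z_\alpha+O_P(\rho)\},\qquad \log(Z_j^+/Z)=\sigma\{G+z_\alpha+O_P(\rho^{1/2})\}.
$$

The proof is in Appendix 5. On the logarithmic scale the interval has length $2z_\alpha\sigma\{1+o_P(1)\}$, which is what the central limit theorem would give if the asymptotic variance were known. For a fixed, bounded, nonconstant likelihood, the first two conditions hold as $N\to\infty$. No smoothness is required.

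### 5.2. Dependence on the dimension

In the Gaussian example of Chopin & Robert (2010, §4.2), the $d$ coordinates of $\theta$ are independent $\mathcal N\{0,1/(4\pi)\}$ variables and $L(\theta)=2^{d/2}\exp(-2\pi\|\theta\|^2)$. Thus $Z=1$ and $L_{\max}=2^{d/2}$.

In any model, Jensen's inequality gives $e^h\le\int e^y\mu(\mathrm dy)\le L_{\max}/Z$. Here, therefore, $v\le h\le d(\log2)/2$. The proof of their Lemma 2 shows that $\liminf_{d\to\infty}v/d>0$, since removing the truncation only increases their variance. Both $\rho$ and $\sigma$ are then of order $(d/N)^{1/2}$.

Theorem 3 thus applies whenever $N/d\to\infty$, that is, whenever $\sigma\to0$. It requires $O\{N(d+\log N)\}$ iterations.

## 6. Alternative constructions

Valid limits can also be assembled from known results. A run splits into $J$ independent runs with $N/J$ live points each (Skilling, 2006; Higson et al., 2018). Each gives an unbiased estimate (Walter, 2017), and Gaffke's interval, studied by Ming et al. (2026), can be applied to the $J$ estimates.

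The lower limit so obtained depends on the split, and $J$ has to be tuned to the problem. The choice $J=N$ reduces to crude Monte Carlo, whose variance in §5.2 is $\{(4/3)^{d/2}-1\}/N$. A small $J$ is also costly: even if all the estimates equal $Z$, the limit is $\alpha^{1/J}Z$. In contrast, $Z_j^-$ depends only on the recorded likelihoods and has no tuning parameter.

For the upper limit, no choice of $J$ is adequate. Gaffke's limit is always at least $(1-\alpha^{1/J})L_{\max}$. In §5.2 it can stay bounded only if $N$ grows at least as fast as $2^{d/2}$, whereas $Z_j^+$ converges to $Z$ when $N/d\to\infty$.

## 7. Discussion

The two tails of the random scheme behave differently. Its upper quantiles are confidence limits for any number of live points, while its lower quantiles carry no guarantee that is uniform over models. Replacing the lower quantile by $Z_j^-$ restores the guarantee at no first-order cost.

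The proofs rely on the Poisson structure of the run. They do not cover Markov chain replacement steps or a varying number of live points. Nor do they cover the nested importance sampling of Chopin & Robert (2010), where the weighted values are no longer monotone. We have not studied the numerical evaluation of (4), or the length of the interval at moderate $N$. We also leave open whether streams with $\mathrm{beta}(N-1,1)$ ratios, combined with the lower quadrature rule of Proposition 1, give valid lower limits for $\alpha\le1/2$.

## References

Ashton, G. et al. (2022). Nested sampling for physical scientists. arXiv:2205.15570.

Bahadur, R. R. & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–22.

Chopin, N. & Robert, C. P. (2010). Properties of nested sampling. *Biometrika* **97**, 741–55.

Fay, M. P. & Feuer, E. J. (1997). Confidence intervals for directly standardized rates: a method based on the gamma distribution. *Statist. Med.* **16**, 791–801.

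Fowlie, A., Li, Q., Lv, H., Sun, Y., Zhang, J. & Zheng, L. (2022). Nested sampling statistical errors. arXiv:2211.03258.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Meth. Statist.* **14**, 451–67.

Guyader, A., Hengartner, N. & Matzner-Løber, E. (2011). Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.* **64**, 171–96.

Higson, E., Handley, W., Hobson, M. & Lasenby, A. (2018). Sampling errors in nested sampling parameter estimation. *Bayesian Anal.* **13**, 873–96.

Huber, M. & Schott, S. (2011). Using TPA for Bayesian inference. In *Bayesian Statistics 9*. Oxford University Press.

Keeton, C. R. (2011). On statistical uncertainty in nested sampling. *Mon. Not. R. Astron. Soc.* **414**, 1418–26.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

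Marcus, A. W., Spielman, D. A. & Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. Math.* **182**, 307–25.

Ming, J., Ramdas, A., Shen, Y., Wang, R. & Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Anal.* **1**, 833–59.

Vlassis, N. & Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Walter, C. (2017). Point process-based Monte Carlo estimation. *Statist. Comput.* **27**, 219–36.

Zhu, Y. & Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## Appendix 1

### Proof of Theorem 1

Call $q$ a $p$-value if $\mathrm{pr}(q\le u)\le u$ for all $u\in[0,1]$. We use the following theorem of Vlassis & Thomas (2026); see also Theorem 2.1 of Ming et al. (2026). Let $X_1,\dots,X_n$ be independent and nonnegative, with means at most one. Let $\epsilon_0,\dots,\epsilon_n$ be independent standard exponential variables, independent of the $X_i$. Then
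$$
\mathrm{pr}\Big(\sum_{i=1}^nX_i\epsilon_i\le\sum_{i=0}^n\epsilon_i\;\Big|\;X_1,\dots,X_n\Big) \tag{A1}
$$
is a $p$-value. We need its Poisson limit, which concerns weighted gamma sums like those approximated by Fay & Feuer (1997).

**Lemma A1.** *Let $\omega$ be a Poisson process of rate $N$ on $[0,T]$, let $a:[0,T]\to[0,1]$ be measurable, and put $s=N\int_0^Ta(y)\,\mathrm dy$. Then $\kappa(\omega)=\mathrm{pr}\{\sum_ia(y_i)\epsilon_i\le s\mid\omega\}$ is a $p$-value.*

*Proof.* If $s=0$, then $\kappa=1$ almost surely, so assume $s>0$. For $n>NT$, draw $n$ independent uniform points $U_i$ on $[0,T]$ and retain each with probability $NT/n$. Call the retained set $\omega_n$. Put $X_i=na(U_i)/s$ if $U_i$ is retained and $X_i=0$ otherwise, so that $E(X_i)=1$.

The statistic (A1) equals $\kappa_n(\omega_n)$, where for a set $\omega=\{y_1,\dots,y_m\}$ with $m\le n$,
$$
\kappa_n(\omega)=\mathrm{pr}\Big\{\sum_{i=1}^ma(y_i)\epsilon_i\le\frac sn\sum_{i=0}^n\epsilon_i\Big\}.
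$$
Put $\kappa_n(\omega)=1$ if $m>n$. For fixed $\omega$, the sum on the left has no atom at $s$, so $\kappa_n(\omega)\to\kappa(\omega)$. Moreover $\omega_n$ converges to $\omega$ in total variation, because its binomial size converges to the Poisson size of $\omega$. For $u'>u$, Fatou's lemma gives
$$
\mathrm{pr}\{\kappa(\omega)\le u\}\le\liminf_n\mathrm{pr}\{\kappa_n(\omega)\le u'\}=\liminf_n\mathrm{pr}\{\kappa_n(\omega_n)\le u'\}\le u'.
$$
Let $u'$ decrease to $u$. ∎

We show that $q=\mathrm{pr}(\widetilde Z_\infty\ge Z\mid\omega)$ is a $p$-value. Suppose first that $\psi$ is constant on $[T,\infty)$, so that $W$ vanishes there. By (2) and Jensen's inequality,
$$
\log(\widetilde Z_\infty/Z)\ge h-N^{-1}\sum_iW(y_i)\epsilon_i .
$$
Hence $q\ge\mathrm{pr}\{\sum_iW(y_i)\epsilon_i\le Nh\mid\omega\}$, and Lemma A1 applies with $a=W$.

In general, let $Z^{(T)}$ be the evidence for the truncated function $\psi(\cdot\wedge T)$. Truncation lowers $\widetilde Z_\infty$, so $q_T=\mathrm{pr}(\widetilde Z_\infty\ge Z^{(T)}\mid\omega)$ is a $p$-value. As $T\to\infty$, $Z^{(T)}$ increases to $Z$ and $q_T$ decreases to $q$. Thus $\mathrm{pr}(q<u)=\lim_T\mathrm{pr}(q_T<u)\le u$ for all $u$, and $q$ is a $p$-value.

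From step $j$ to step $j+1$, the quantity $\widetilde Z_j+x_jL_{\max}$ decreases by $(x_j-x_{j+1})(L_{\max}-\varphi_{j+1})\ge0$, and its limit is $\widetilde Z_\infty$. So $Z_j^+$ is nonincreasing and is at least the $1-\alpha$ quantile of $\widetilde Z_\infty$. That quantile is below $Z$ only if $q\le\alpha$, which has probability at most $\alpha$.

Given $\omega$, the number of streams with $\widetilde Z_\infty\ge Z$ is binomial with parameters $K$ and $q$. The probability that it is less than $k$ is nonincreasing in $q$. As in the usual analysis of Monte Carlo tests, the expectation of this probability is therefore at most
$$
\int_0^1\sum_{i=0}^{k-1}\binom Kiu^i(1-u)^{K-i}\,\mathrm du=\frac k{K+1}.
$$

For sharpness, let $\alpha'<\alpha$ and let $L$ be the indicator of a set of prior mass $Z=(1-\alpha')^{1/N}$, with $L_{\max}=1$. With probability $\alpha'$ we have $\varphi_1=0$, and then $Z_1^+=(1-\alpha)^{1/N}<Z$. ∎

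## Appendix 2

### Proof of Proposition 1

Here $\varphi(x)=1/(x+\delta)$. Put $m=\lfloor N\log(1/\delta)/2\rfloor$, so that $Z=\log(1+1/\delta)=O(m)$ and $m+1\le j$ for small $\delta$. Each of the following events has probability tending to one.

First, $x_m^\star\ge\delta$, by the law of large numbers. Second, $1-t_i\ge m^{-2}$ for all $i\le m+1$, by a union bound. Third, $\max_{1\le i\le m}\log(x_i/x_i^\star)\ge m^{1/3}$. This follows from Donsker's theorem, since $\log(x_i/x_i^\star)$ is a centred random walk with step variance $2/N^2$.

On the intersection of these events, either version of the sum is at least
$$
\max_{1\le i\le m}(x_i-x_{i+1})\varphi_i\ge\max_{1\le i\le m}\frac{(1-t_{i+1})x_i}{2x_i^\star}\ge\frac{\exp(m^{1/3})}{2m^2},
$$
which exceeds $Z$ for small $\delta$. The conditional probability, given the run, that the sum is at most $Z$ thus tends to zero in mean. With probability tending to one it is below $\alpha$, and then the $\alpha$ quantile exceeds $Z$. ∎

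## Appendix 3

### Proof of Lemma 1

For monic polynomials with real roots, write $P\preceq Q$ if, for every $\ell$, the number of roots exceeding $\ell$ is no larger for $P$ than for $Q$. Roots are counted with multiplicity. Equivalently, $\deg P\le\deg Q$ and the $k$th largest root of $P$ is at most that of $Q$ for $k\le\deg P$. By Rolle's theorem, $\partial P$ has real roots that interlace those of $P$, so $\partial P\preceq P$. Part (i) below is the classical monotonicity of critical points.

**Lemma A2.** *Let $P$ and $Q$ be monic and nonconstant, with real roots.*

*(i) If $P\preceq Q$, then $\partial P\preceq\partial Q$ and $D_aP\preceq D_aQ$.*

*(ii) If no root of $P$ is below $a$, then $\partial P\preceq D_aP\preceq P$.*

*(iii) If no root of $P$ is below $a$ and $\deg P\ge2$, then $D_a\partial P\preceq\partial D_aP$.*

*Proof.* Let $r_k$, $\tilde r_k$, $s_k$ and $\tilde s_k$ be the roots of $P$, $Q$, $\partial P$ and $\partial Q$, in decreasing order. Suppose that $\tilde s_k<\ell<s_k$ for some $k<\deg P$. Then
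$$
r_{k+1}\le\tilde r_{k+1}\le\tilde s_k<\ell<s_k\le r_k\le\tilde r_k .
$$
A logarithmic derivative decreases between consecutive roots, so $P'(\ell)/P(\ell)>0>Q'(\ell)/Q(\ell)$. However, for $i\le\deg P$, the roots $r_i\le\tilde r_i$ lie on the same side of $\ell$, so $(\ell-r_i)^{-1}\le(\ell-\tilde r_i)^{-1}$. Any further roots of $Q$ are below $\ell$ and contribute positive terms. Hence $P'(\ell)/P(\ell)\le Q'(\ell)/Q(\ell)$, a contradiction. This proves $\partial P\preceq\partial Q$, and adding the root $a$ to both sides completes (i).

Next, suppose that $S\preceq R$, that $\deg R=\deg S+1$, and that no root of $R$ is below $a$. Counting roots shows that $(\ell-a)S\preceq R$. Taking $S=\partial P$ and $R=P$ gives the second relation in (ii), and the first is immediate. For (iii), parts (i) and (ii) give $\partial\partial P\preceq\partial D_aP$. Take $S=\partial\partial P$ and $R=\partial D_aP$. ∎

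The location of the roots of $P_{n,j}$ follows from Rolle's theorem. Applying $D_{\varphi_1}\cdots D_{\varphi_j}$ to the relation $(\ell-\varphi_j)^n\preceq(\ell-\varphi_{j+1})^n$ gives $P_{n,j}\preceq P_{n,j+1}$, because $D_a$ fixes $(\ell-a)^n$.

For the expectation, give the points of $\omega$ independent uniform labels in $\{1,\dots,N\}$. The points with each label form independent Poisson processes of rate one. Let $Y_k$ be the first point with label $k$, and put $X_k=\psi(Y_k)$. Then $X_1,\dots,X_N$ are independent with mean $Z$.

Associate with any random vector $(A_1,\dots,A_n)$ the polynomial $P=E\{\prod_k(\ell-A_k)\}$. By the product rule, deleting a uniformly chosen coordinate changes $P$ to $\partial P$, and overwriting it by $a$ changes $P$ to $D_aP$.

Now condition on $\omega$, and start from the vector with all $N$ coordinates equal to $\varphi_j$. For $i=j,\dots,1$ in turn, overwrite by $\varphi_i$ the coordinate given by the label of $y_i$. The final vector has coordinates $X_k\wedge\varphi_j$, so
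$$
P_{N,j}(\ell)=E\Big\{\prod_{k=1}^N(\ell-X_k\wedge\varphi_j)\;\Big|\;\omega\Big\}. \tag{A2}
$$
By monotone convergence, the $k$th elementary symmetric function of the limiting roots has expectation $\binom NkZ^k$. The case $k=1$ shows that these roots are almost surely finite. ∎

## Appendix 4

### Proof of Theorem 2

Monotonicity in $j$ follows from Lemma 1 and the monotonicity of $p$. For sharpness, let $L$ be the indicator of a set of prior mass $Z=(\alpha')^{1/N}$, where $\alpha'<\alpha$. With probability $\alpha'$ all the $\varphi_i$ equal one, and then $Z_j^-=\alpha^{1/N}>Z$. It remains to bound the error probability.

*Step 1: reduction.* Replacing $\psi$ by $\psi(\cdot\wedge T)$ does not increase $Z$, and leaves $Z_j^-$ unchanged when $y_j\le T$. Letting $T\to\infty$ for fixed $j$, and then $j\to\infty$, we may assume that $\psi$ equals a constant $b$ on $[T,\infty)$. By scaling, we may also take $Z=1$.

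From now on, $\omega=\{y_1<\dots<y_m\}$ denotes the points in $(0,T)$, and $D_i$ stands for $D_{\varphi_i}$. For $y\in(0,T)\setminus\omega$ and $i=\nu(y)$, define
$$
\begin{aligned}
P_\omega&=D_1\cdots D_m(\ell-b)^N,\\
Q_{\omega,y}&=D_1\cdots D_i\,\partial\,D_{i+1}\cdots D_m(\ell-b)^N,\\
Q_\omega&=D_1\cdots D_m\,\partial\,(\ell-b)^N.
\end{aligned}
$$
For $j>m$, we have $P_{N,j}=P_\omega$ and $P_{N-1,j}=Q_\omega$. It therefore suffices to prove that
$$
A=\{\omega:p(Q_\omega,1)\le\alpha\}
$$
has probability at most $\alpha$.

*Step 2: ordering of the roots.* We claim that
$$
Q_{\omega\cup y}\preceq Q_\omega\preceq Q_{\omega,y}\preceq P_{\omega\cup y}\preceq P_\omega. \tag{A3}
$$
Since $\psi$ is nondecreasing, each operator $D_a$ in these products acts on a polynomial with no root below $a$. The first, third and fourth relations follow from Lemma A2(ii) with $a=\psi(y)$. The second follows from Lemma A2(iii), moving $\partial$ to the left one place at a time. In each case Lemma A2(i) carries the relation through the remaining operators.

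For a monic polynomial $P$ of degree $n$ with roots $r_k\ge0$, put
$$
P^\dagger(\tau)=(-\tau)^nP(1-1/\tau)=\prod_k(1-\tau+\tau r_k).
$$
For fixed $n$, this transformation is linear in $P$. If the largest root $r_1$ exceeds one, put $\tau(P)=-1/(r_1-1)$. Then $P^\dagger$ vanishes at $\tau(P)$ and is nonnegative on $[\tau(P),1]$.

By (A3), $\omega\cup y\in A$ implies $\omega\in A$. If $\omega\in A$, comparison with equal roots in (4) shows that the largest root of $Q_\omega$ is at least $\alpha^{-1/N}$. For $\omega\in A$, (A3) then gives
$$
-\frac1{\alpha^{-1/N}-1}\le\tau(Q_{\omega,y})\le\tau(P_{\omega\cup y})\le\tau(P_\omega)<0,\qquad p(Q_{\omega,y},1)\le\alpha. \tag{A4}
$$

*Step 3: the insertion identity.* Let $\bar\psi(y)=e^y\int_y^\infty\psi(u)e^{-u}\,\mathrm du$ and $g=\bar\psi-\psi$. Then $0\le g\le b$, $g(T)=0$ and $\bar\psi(0)=1$. The function $\bar\psi$ is absolutely continuous with derivative $g$, so
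$$
\psi(y)-1=\int_0^yg(u)\,\mathrm du-g(y). \tag{A5}
$$
Put $F_{\omega,y}=(1-1/N)^{\nu(y)}Q_{\omega,y}^\dagger$. We claim that
$$
\frac{\mathrm d}{\mathrm d\tau}P_\omega^\dagger(\tau)=N\int_0^Tg(y)F_{\omega,y}(\tau)\,\mathrm dy-\sum_{y\in\omega}g(y)F_{\omega\setminus y,\,y}(\tau). \tag{A6}
$$

Use the labels of Appendix 3, setting $Y_k=T$ if no point of $\omega$ has label $k$. Write $\Pi=\prod_{k<N}(1-\tau+\tau X_k)$. By (A2) and symmetry, the left side of (A6) is $N\,E\{(X_N-1)\Pi\mid\omega\}$. By (A5),
$$
X_N-1=\int_0^Tg(y)1(Y_N>y)\,\mathrm dy-\sum_{y\in\omega}g(y)1(Y_N=y).
$$

Let $y\notin\omega$ and $i=\nu(y)$. Given $\omega$, the event $Y_N>y$ has probability $(1-1/N)^i$. Conditionally on this event, the first $i$ labels are uniform on $\{1,\dots,N-1\}$ and the others are uniform on $\{1,\dots,N\}$, all independently.

Start from the vector $(b,\dots,b)$. Overwriting with the points above $y$ produces an exchangeable vector with polynomial $D_{i+1}\cdots D_m(\ell-b)^N$. By exchangeability, deleting its last coordinate applies $\partial$. Overwriting with the remaining points then applies $D_1\cdots D_i$. Hence
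$$
E\{1(Y_N>y)\Pi\mid\omega\}=F_{\omega,y}(\tau).
$$

For $y\in\omega$, the event $Y_N=y$ requires that $y$ has label $N$ and that no earlier point does. The point $y$ then has no effect on $\Pi$, so
$$
E\{1(Y_N=y)\Pi\mid\omega\}=N^{-1}F_{\omega\setminus y,\,y}(\tau).
$$
These two formulae prove (A6).

*Step 4: integration.* Define
$$
c(\omega,\tau)=\begin{cases}(1-\alpha)\,1\{\tau(P_\omega)<\tau<0\},&\omega\in A,\\ \alpha\,1(0<\tau<1),&\omega\notin A.\end{cases}
$$
Multiply (A6) by $c(\omega,\tau)$ and integrate over $\tau$. On $A$ the left side becomes $1-\alpha$. Off $A$ it becomes $\alpha\{P_\omega^\dagger(1)-1\}\ge-\alpha$. Its expectation is therefore at least $\mathrm{pr}(A)-\alpha$.

On the right side we use Mecke's formula (Last & Penrose, 2017, Theorem 4.1): for bounded measurable $f$,
$$
E\sum_{y\in\omega}f(\omega,y)=N\,E\int_0^Tf(\omega\cup y,y)\,\mathrm dy .
$$
Boundedness holds here because all roots lie in $[0,b]$ and, by (A4), $\tau$ ranges over a fixed bounded interval. We obtain
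$$
\mathrm{pr}(A)-\alpha\le N\,E\int_0^Tg(y)\,I(\omega,y)\,\mathrm dy,\qquad I(\omega,y)=\int\{c(\omega,\tau)-c(\omega\cup y,\tau)\}F_{\omega,y}(\tau)\,\mathrm d\tau .
$$

There are three cases. If $\omega\notin A$, then $\omega\cup y\notin A$ and $I=0$. If both $\omega$ and $\omega\cup y$ are in $A$, then by (A4),
$$
I=-(1-\alpha)\int_{\tau(P_{\omega\cup y})}^{\tau(P_\omega)}F_{\omega,y}(\tau)\,\mathrm d\tau\le0 .
$$
If $\omega\in A$ and $\omega\cup y\notin A$, then, again by (A4),
$$
I\le(1-\alpha)\int_{\tau(Q_{\omega,y})}^0F_{\omega,y}(\tau)\,\mathrm d\tau-\alpha\int_0^1F_{\omega,y}(\tau)\,\mathrm d\tau\le0,
$$
the last inequality being a restatement of $p(Q_{\omega,y},1)\le\alpha$. Since $g\ge0$, it follows that $\mathrm{pr}(A)\le\alpha$. ∎

## Appendix 5

### Proof of Theorem 3

Take $Z=1$ and put $j_0=\lceil(N+1)\log(NL_{\max})\rceil$. All the bounds below hold uniformly over $j\ge j_0$. Since $v\le h$,
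$$
\sigma\le\rho,\qquad(Nv)^{-1/2}\le\rho,\qquad(1+h)/N=\rho\sigma .
$$
In particular, $N\to\infty$. Define
$$
G=(Nv)^{-1/2}\Big\{Nh-\sum_iW(y_i)\Big\},\qquad\text{so that}\qquad\sigma G=\int\{y-\nu(y)/N\}\,\mu(\mathrm dy).
$$
By Campbell's formula, $G$ has mean zero and variance one. Its $k$th cumulant is at most $(Nv)^{1-k/2}$ in absolute value for $k\ge3$, because $0\le W\le1$. So $G$ is asymptotically standard normal. Similarly, $\sum_iW(y_i)^2$ has mean $Nv$ and variance at most $Nv$, whence
$$
\sum_iW(y_i)^2=Nv\{1+O_P(\rho)\}. \tag{A7}
$$
As $\sigma^2\le\rho\sigma$, it suffices to prove the expansions with $Z_j^\pm-1$ in place of $\log Z_j^\pm$.

*Step 1: the upper limit.* Let $\zeta(y)$ be the exponent in (2). Then $E\{\zeta(y)\}=0$ and $E\{e^{\zeta(y)}\}=e^{y/(N+1)}$. Also $\int\zeta\,\mathrm d\mu=\sigma(G+G')$, where
$$
G'=(Nv)^{-1/2}\sum_iW(y_i)(1-\epsilon_i).
$$
Hence
$$
0\le\widetilde Z_j+x_jL_{\max}-1-\sigma(G+G')\le R=\int(e^\zeta-1-\zeta)\,\mathrm d\mu+x_{j_0}L_{\max}.
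$$
Split the integral at $y=2N$, and use $e^s-1\le4s$ on $[0,2]$ and $L_{\max}\le e^N$. This gives
$$
E(R)\le4h/N+L_{\max}e^{-2N^2/(N+1)}+1/N=O(\rho\sigma).
$$
By Markov's inequality, $\mathrm{pr}(R>\sigma\rho^{1/2}\mid\omega)=O_P(\rho^{1/2})$. By (A7) and the Berry–Esseen theorem, the conditional distribution function of $G'$ is uniformly within $O_P(\rho)$ of $\Phi$. Therefore $Z_j^+=1+\sigma\{G+z_\alpha+O_P(\rho^{1/2})\}$.

*Step 2: recursions for the roots.* Put $n=N-1$ and $\lambda=1-1/n$. Consider the roots of $D_{\varphi_i}\cdots D_{\varphi_j}(\ell-\varphi_j)^n$. Let $m_i$ be their mean, and let $B_i$ and $C_i$ be the sums of their squared and cubed deviations from $m_i$. After centring, this polynomial is
$$
\ell^n-(B_i/2)\ell^{n-2}-(C_i/3)\ell^{n-3}+\cdots .
$$
So $\partial$ preserves the mean and multiplies the two sums by $1-2/n$ and $1-3/n$. For $i<j$, put $\delta_i=m_{i+1}-\varphi_i\ge0$. Adding the root $\varphi_i$ then gives
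$$
m_i=\varphi_i+\lambda\delta_i,\qquad B_i=(1-2/n)B_{i+1}+\lambda\delta_i^2,\qquad C_i\le(1-3/n)C_{i+1}+3B_i\delta_i/n,
$$
with $m_j=\varphi_j$ and $B_j=C_j=0$.

Define
$$
M(y)=e^y\lambda^{\nu(y)},\qquad M_j(y)=M(y)1\{\nu(y)<j\},\qquad a_i=\int_{(y_i,\infty)}M_j\,\mathrm d\mu .
$$
The first recursion gives $\lambda^i\delta_i=\sum_{k=i}^{j-1}\lambda^k(\varphi_{k+1}-\varphi_k)=a_i$ for $i<j$, while $a_i=0$ for $i\ge j$. With $\gamma^2=(1-2/n)/\lambda^2=1-(n-1)^{-2}$, we obtain
$$
m_1=\int M_j\,\mathrm d\mu,\qquad B_1=\lambda^{-1}\sum_i(\gamma^{i-1}a_i)^2,\qquad C_1\le\frac{3B_1}{n-1}\sum_ia_i. \tag{A8}
$$
The last inequality uses $1-3/n\le\lambda(1-2/n)$ and $(1-2/n)^{i-1}B_i\le B_1$.

*Step 3: moments of the roots.* The Poisson generating function gives $E(M)=e^{-y/n}$, $E(M^2)\le1$ and $E(\nu M)\le Ny$. In particular, $E\{(M-1)^2\}\le2y/n$.

The function $k^{1/2}e^{-k/n}$ decreases for $k\ge j_0$. Also $L_{\max}e^{-j_0/n}\le1/N$ and $j_0=O(N^2)$. Consequently,
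$$
\int(M-M_j)\,\mathrm d\mu\le\frac1N,\qquad\int\nu^{1/2}(M-M_j)\,\mathrm d\mu\le\frac{j_0^{1/2}}N=O(1). \tag{A9}
$$

For the mean, note that $M-1-\log M$ and $y-\nu/N-\log M$ are both nonnegative. Each has expectation at most $-E(\log M)\le2y/(n-1)$. Integrating their difference against $\mu$ and using (A9),
$$
m_1=1+\sigma\{G+O_P(\rho)\}. \tag{A10}
$$

For the second moment, write $\gamma^{i-1}a_i-W(y_i)=\int1(i\le\nu)(\gamma^{i-1}M_j-1)\,\mathrm d\mu$. Minkowski's inequality gives
$$
\Big[\sum_i\{\gamma^{i-1}a_i-W(y_i)\}^2\Big]^{1/2}\le\int\nu^{1/2}\{|M-1|+(M-M_j)+(1-\gamma^\nu)\}\,\mathrm d\mu .
$$
By the Cauchy–Schwarz inequality, $E(\nu^{1/2}|M-1|)\le2y$. Also $1-\gamma^\nu\le\min\{1,\nu/(n-1)^2\}\le\nu^{1/2}/(n-1)$. With (A9), the right side is $O_P(1+h)$. By (A7) and (A8),
$$
B_1^{1/2}=(Nv)^{1/2}\{1+O_P(\rho)\}. \tag{A11}
$$

For the third moment, $\sum_ia_i\le\int\nu M\,\mathrm d\mu$, and this integral has expectation at most $Nh$. The roots $r_k$ of $P_{n,j}$ are nonnegative, so $\sum_k|r_k-m_1|^3\le C_1+2m_1B_1$. By (A8), (A10) and (A11),
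$$
B_1^{-3/2}\sum_k|r_k-m_1|^3=O_P(\rho). \tag{A12}
$$

*Step 4: the lower limit.* For $|c|\le|z_\alpha|+1$, put
$$
z=m_1-cB_1^{1/2}/n,\qquad\xi_k=(r_k-z)/B_1^{1/2}.
$$
Then $z\to1$ in probability, $\sum_k\xi_k=c$ and $\sum_k\xi_k^2=1+c^2/n$. By (A12), there is a variable $\beta\ge\rho$, with $\beta=O_P(\rho)$, such that $\sum_k|\xi_k|^3\le\beta$ for all these $c$. Let $f(u)=\prod_k\max(0,1+u\xi_k)$.

If $|u|\le\beta^{-1/3}/2$, then $|u\xi_k|\le1/2$ for all $k$, and Taylor's formula gives
$$
|\log f(u)-cu+u^2/2|\le c^2u^2/(2n)+\beta|u|^3 .
$$
For larger $|u|$, use the inequality $\log(1+s)\le s-s^2/\{2(1+|s|)\}$, valid for $s>-1$. It gives
$$
f(u)\le\exp\{-|u|(\beta^{-1/3}/6-|c|)\}.
$$
Thus, for small $\beta$, $\int|f(u)-e^{cu-u^2/2}|\,\mathrm du=O(\beta)$ uniformly in $c$. In particular, $f$ is integrable on the negative half-line, so some $\xi_k$ is positive and formula (4) applies.

Substitute $u=\tau B_1^{1/2}/z$ in (4). Since $B_1^{1/2}/z\ge\{1+o_P(1)\}/\rho$,
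$$
p(P_{n,j},z)=\int_{-\infty}^0f(u)\,\mathrm du\Big/\int_{-\infty}^{B_1^{1/2}/z}f(u)\,\mathrm du=\Phi(-c)+O_P(\rho),
$$
uniformly in $c$. As $p$ is monotone in $z$, it follows that
$$
Z_j^-=m_1-\{z_\alpha+O_P(\rho)\}B_1^{1/2}/n .
$$
By (A10) and (A11), this equals $1+\sigma\{G-z_\alpha+O_P(\rho)\}$. ∎
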